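# The tree threshold for counting independent sets, by Bernoulli's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weitz proved that, in the hard-core model with activity $\lambda$, boundary conditions on a graph of maximum degree $\Delta$ have no more influence on the odds of occupying a vertex than they have on the $\Delta$-regular tree. He deduced decay of correlations for $\lambda\le\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, and a deterministic polynomial-time approximation scheme for the partition function for fixed $\Delta$ and $\lambda<\lambda_c$. We give a short, self-contained proof of these results. The comparison with the tree, valid for every $\lambda>0$ and at every distance, is a single induction whose step applies Bernoulli's inequality twice. It needs no potential function, no differentiation and no optimization. What remains is the classical one-variable calculation of the threshold on the tree, which we include.

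## 1 Introduction

The hard-core model on a graph $G$ gives each independent set $I$ a probability proportional to $\lambda^{|I|}$. Two basic questions are whether distant vertices are nearly independent, and whether the normalizing constant $Z$ can be approximated efficiently. On the regular tree of degree $\Delta$, the first question has a positive answer exactly when $\lambda\le\lambda_c$ [5, 14]. For general graphs of maximum degree $\Delta$, Markov chain arguments reached $2/(\Delta-2)$ [3, 15], and Sokal [13] conjectured that the tree is the worst case. Weitz [16] proved the conjecture and gave an approximation scheme for every fixed $\lambda<\lambda_c$. For $\lambda>\lambda_c$ no such scheme exists unless NP = RP [11, 12].

Weitz's proof has two parts. The first represents a marginal of $G$ as a marginal of a tree of self-avoiding walks. The second, which is the delicate one, shows that lowering activities on the regular tree cannot increase the sensitivity of the root. It carries two inequalities through an induction, reduces by a case analysis to children whose ratios are small, and settles that case by differentiating a function of $\Delta-1$ variables.

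The simplest earlier proofs that we know replace the second part by a contraction argument. This approach is due to Restrepo, Shin, Tetali, Vigoda and Yang [8], Sinclair, Srivastava and Thurley [10], and Li, Lu and Yin [6], and it remains the standard tool (see, e.g., [2]). One chooses a potential, such as $\operatorname{arsinh}\sqrt R$ for the occupation odds $R$, and bounds the gradient of the multivariate recursion in the new coordinate. Chen and Jiang [1] simplified the inequality behind this bound and gave it a two-level form. Such an estimate gives exponential decay for $\lambda<\lambda_c$, but it does not by itself give the exact comparison with the tree. At $\lambda_c$ the contraction factor is $1$, and a further argument is needed, such as the third-order estimate of Ju, Liu and Yin [4].

We prove the exact comparison directly, by strengthening the induction hypothesis. The usual truncated recursion encloses the probability that a vertex is unoccupied in an interval $[L,U]$. Let $[L^*,U^*]$ be the corresponding interval on the tree. We want $U/U^*\le L/L^*$, and we prove that

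$$\Big(\frac{U}{U^*}\Big)^m\le\frac{L}{L^*}\qquad\text{for all}\quad 1\le m\le\frac{1-L^*}{1-U^*}.$$

Each of these inequalities survives multiplication over the neighbors of a vertex, and survives a decrease in its activity. Bernoulli's inequality then converts one exponent at the neighbors into another exponent at the vertex. This is Lemma 4.1, and it is the only estimate we need for general graphs. The subcritical case, the critical case and the running time of the algorithm are then read off from the regular tree.

The theorems below are Weitz's, as is the algorithm. Our contribution is Lemma 4.1 and its proof. We do not revisit the Glauber dynamics, whose rapid mixing on graphs of subexponential growth is deduced in [16] from spatial mixing and earlier work. No cited result is used in our proofs.

## 2 Preliminaries and statement of results

Fix an integer $b\ge1$ and a real $\lambda>0$. Throughout, graphs are simple and have maximum degree at most $b+1$, and each vertex $w$ has an activity $\lambda_w\in[0,\lambda]$. We say that a graph *has activity $\lambda$* if all its activities equal $\lambda$. For a finite graph $G$, let

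$$Z(G)=\sum_{I\text{ independent}}\ \prod_{w\in I}\lambda_w .$$

The hard-core distribution picks $I$ with probability proportional to its term in this sum, and a vertex is *occupied* if it lies in $I$. We write $p_v$ for the probability that $v$ is occupied, and $R_v=p_v/(1-p_v)$ for the odds.

A *configuration* $\sigma$ on a set $\Lambda$ of vertices fixes each of them to be occupied or unoccupied, with no two occupied vertices adjacent. Conditioning on $\sigma$ amounts to deleting $\Lambda$ and giving activity zero to every neighbor of an occupied vertex. We write $p_v^\sigma$ and $R_v^\sigma$ for the conditional quantities.

For $v\notin\Lambda$, these depend only on the component of $v$ in $G-\Lambda$. We allow $G$ to be infinite, and then consider only sets $\Lambda$ for which that component is finite. Conditional probabilities under a Gibbs measure are averages of these, so nothing is lost.

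**Definition 2.1** A graph has *weak spatial mixing* with rate $\delta(\cdot)$ if $|p_v^\sigma-p_v^\tau|\le\delta(\operatorname{dist}(v,\Lambda))$ for all $v$, all $\Lambda$ and all configurations $\sigma,\tau$ on $\Lambda$.

**Definition 2.2** It has *strong spatial mixing* with rate $\delta(\cdot)$ if the same holds with $\operatorname{dist}(v,\Lambda)$ replaced by the distance from $v$ to the set on which $\sigma$ and $\tau$ differ.

Let $\hat{\mathbb T}^b$ be the infinite $(b+1)$-regular tree with activity $\lambda$, rooted at any vertex. For $\ell\ge2$, fix level $\ell$ to be all occupied or all unoccupied, and let $p_\ell^-\le p_\ell^+$ be the two resulting occupation probabilities of the root. The ratio of their odds is

$$\rho_\ell=\frac{p_\ell^+/(1-p_\ell^+)}{p_\ell^-/(1-p_\ell^-)} .$$

The main theorem says that no graph exceeds this ratio. It combines Theorems 3.1 and 4.1 of [16].

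**Theorem 2.3** *Let $G$ have maximum degree at most $b+1$ and activities in $[0,\lambda]$. Let $\ell\ge2$ and $v\notin\Lambda$, and let $\sigma,\tau$ be configurations on $\Lambda$ that agree at all vertices at distance less than $\ell$ from $v$. Then*

$$R_v^\sigma\le\rho_\ell\,R_v^\tau\qquad\text{and}\qquad|p_v^\sigma-p_v^\tau|\le\rho_\ell-1 .$$

In terms of mixing rates we recover Theorems 2.3 and 2.4 of [16], with the same constant.

**Theorem 2.4** *Let $G$ have maximum degree at most $b+1$ and activity $\lambda$.*

*(i) If $\hat{\mathbb T}^b$ has weak spatial mixing with rate $\delta$, then $G$ has strong spatial mixing with rate $C\delta$, where $C=(1+\lambda)\big(\lambda+(1+\lambda)^{b+1}\big)/\lambda$.*

*(ii) If $\hat{\mathbb T}^b$ has strong spatial mixing with rate $\delta$, then so does $G$.*

Put $\lambda_c=b^b/(b-1)^{b+1}$, with $\lambda_c=\infty$ when $b=1$. The next fact is classical [5, 14]. We prove it in Section 5.

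**Proposition 2.5** *If $\lambda\le\lambda_c$, then $\rho_\ell\to1$ as $\ell\to\infty$. If $\lambda<\lambda_c$, the convergence is exponentially fast.*

**Corollary 2.6** *If $\lambda\le\lambda_c$, there is a rate $\delta(\ell)\to0$, depending only on $b$ and $\lambda$, with which every graph of maximum degree at most $b+1$ and activities in $[0,\lambda]$ has strong spatial mixing. Every such graph has a unique Gibbs measure. If $\lambda<\lambda_c$, the rate decays exponentially.*

**Proof:** Take $\delta(0)=\delta(1)=1$ and $\delta(\ell)=\rho_\ell-1$ for $\ell\ge2$. For uniqueness, fix a configuration on a finite set $S$. Given the configuration at distance at least $\ell$ from $S$, its probability is a product of $|S|$ single-vertex conditional probabilities. By Theorem 2.3, changing the distant configuration changes this product by at most $|S|\delta(\ell)$. Letting $\ell\to\infty$ shows that any two Gibbs measures agree on $S$. $\square$

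In the algorithmic statements, $b$ and $\lambda$ are fixed, and arithmetic operations and biased coin tosses have unit cost. For rational $\lambda$ the bit complexity is polynomial as well. We take $b\ge2$, since paths and cycles are handled exactly by dynamic programming.

**Theorem 2.7** *Let $b\ge2$, and suppose that $\hat{\mathbb T}^b$ has weak spatial mixing with rate $O(e^{-\alpha\ell})$ for some $\alpha>0$. Given $\epsilon>0$ and an $n$-vertex graph $G$ of maximum degree at most $b+1$ and activity $\lambda$, a deterministic algorithm outputs numbers $Z_1\le Z(G)\le Z_2\le(1+\epsilon)Z_1$ in time*

$$O\Big(\big((1+\epsilon)n/\epsilon\big)^{1+(\ln b)/\alpha}\Big).$$

*In the same time, a randomized algorithm outputs an independent set, each $I$ appearing with probability within a factor $1\pm\epsilon$ of $\lambda^{|I|}/Z(G)$.*

Corollary 2.6, applied to the tree, supplies the hypothesis below the threshold.

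**Corollary 2.8** *For fixed $b$ and $\lambda<\lambda_c$, both tasks can be performed on all graphs of maximum degree at most $b+1$ in time polynomial in $(1+\epsilon)n/\epsilon$.*

## 3 A truncated recursion

This section is standard. Equation (1) is Weitz's recursion with the fixed vertices deleted (see also [9] and [7, Lemma 2.2]), and (2) is the truncation from [16, Section 5].

For a finite graph $H$ and a vertex $v$, let $q(H,v)=Z(H-v)/Z(H)$ be the probability that $v$ is unoccupied, and let $R(H,v)$ be its odds of occupation. List the neighbors of $v$ as $w_1,\dots,w_d$, following a fixed order of the vertices, and put $H_i=H-\{v,w_1,\dots,w_{i-1}\}$. A telescoping product gives

$$R(H,v)=\lambda_v\frac{Z(H_{d+1})}{Z(H_1)}=\lambda_v\prod_{i=1}^d q(H_i,w_i),\qquad q(H,v)=\frac1{1+R(H,v)}. \tag{1}$$

Since $v$ has been deleted, $w_i$ has degree at most $b$ in $H_i$.

By (1), we always have $1/(1+\lambda)\le q(H,v)\le1$. We therefore set $L_1(H,v)=1/(1+\lambda)$ and $U_1(H,v)=1$, and define

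$$L_{k+1}(H,v)=\frac1{1+\lambda_v\prod_i U_k(H_i,w_i)},\qquad U_{k+1}(H,v)=\frac1{1+\lambda_v\prod_i L_k(H_i,w_i)}. \tag{2}$$

Induction on $k$ shows that $L_k(H,v)\le q(H,v)\le U_k(H,v)$. It also shows that these bounds involve only the activities of vertices within distance $k-2$ of $v$.

For the regular tree, let $f(t)=1/(1+\lambda t^b)$ and define

$$L_1^*=\frac1{1+\lambda},\qquad U_1^*=1,\qquad L^*_{k+1}=f(U^*_k),\qquad U^*_{k+1}=f(L^*_k).$$

The decreasing map $f$ sends each interval $[L_k^*,U_k^*]$ onto the next, and sends the first into itself. Hence the intervals are nested, and

$$M_k:=\frac{1-L_k^*}{1-U_k^*}\qquad\text{satisfies}\qquad\infty=M_1>M_2\ge M_3\ge\dots\ge1. \tag{3}$$

Now fix level $\ell$ of $\hat{\mathbb T}^b$ to be all occupied or all unoccupied. In its own subtree, a vertex at level $\ell-1$ is then unoccupied with probability $U_1^*$ or $L_1^*$, respectively. By (1), the two probabilities at level $\ell-k$ are $L_k^*$ and $U_k^*$, in some order, for $1\le k<\ell$. The two odds at the root are thus $\lambda(L^*_{\ell-1})^{b+1}$ and $\lambda(U^*_{\ell-1})^{b+1}$, so that

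$$\rho_\ell=\big(U^*_{\ell-1}/L^*_{\ell-1}\big)^{b+1}. \tag{4}$$

## 4 Comparison with the tree: proof of Theorems 2.3 and 2.4

We use Bernoulli's inequality in the form $t^m\ge1+m(t-1)$, for real $t\ge0$ and $m\ge1$.

**Lemma 4.1** *Let $H$ be a finite graph of maximum degree at most $b+1$ with activities in $[0,\lambda]$, and let $v$ have degree at most $b$. For every $k\ge1$ and every real $m$ with $1\le m\le M_k$,*

$$\left(\frac{U_k(H,v)}{U_k^*}\right)^{m}\le\frac{L_k(H,v)}{L_k^*}. \tag{5}$$

**Proof:** For $k=1$ both sides equal $1$. Assume the lemma for $k$, and let $1\le m\le M_{k+1}$. Put $m'=M_{k+1}/m$. By (3), we have $1\le m'\le M_k$.

Write $(L^{(i)},U^{(i)})$ for the pair $\big(L_k(H_i,w_i),U_k(H_i,w_i)\big)$, and append copies of $(1,1)$ until there are $b$ pairs. All the pairs satisfy (5) with exponent $m'$. For $(1,1)$ this is immediate if $k=1$, and otherwise it is the induction hypothesis for an isolated vertex of activity zero. Since $\lambda_v/\lambda\le1$ and $m'\ge1$, the numbers

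$$x=\frac{\lambda_v}{\lambda}\prod_{i=1}^b\frac{U^{(i)}}{U_k^*},\qquad y=\frac{\lambda_v}{\lambda}\prod_{i=1}^b\frac{L^{(i)}}{L_k^*}$$

satisfy $y\ge x^{m'}$.

Let $P=1-L^*_{k+1}$ and $p=1-U^*_{k+1}$, so that $mm'p=P$. By (2),

$$\frac{L^*_{k+1}}{L_{k+1}(H,v)}=\frac{1+\lambda(U_k^*)^b\,x}{1+\lambda(U_k^*)^b}=1+P(x-1),\qquad\text{and likewise}\qquad\frac{U^*_{k+1}}{U_{k+1}(H,v)}=1+p(y-1).$$

Two applications of Bernoulli's inequality give

$$\big(1+p(y-1)\big)^m\ \ge\ 1+mp\,(x^{m'}-1)\ \ge\ 1+mm'p\,(x-1)\ =\ 1+P(x-1).$$

Taking reciprocals yields (5) for $k+1$. $\square$

**Remark:** The case $m=1$ corresponds to the second inequality in Weitz's Lemma 4.2, and he too uses the nesting of the tree intervals. What makes the induction close here is the range of exponents, which the map $m\mapsto M_{k+1}/m$ sends into the range available one level down. Constraints that are affine in $\ln q$, and so pass through products, also underlie the change of coordinates of Peters and Regts [7].

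**Proof of Theorem 2.3:** For a vertex $v$ of degree at most $b+1$ in a finite graph $H$, and $\ell\ge2$, put

$$R_\ell^-=\lambda_v\prod_iL_{\ell-1}(H_i,w_i),\qquad R_\ell^+=\lambda_v\prod_iU_{\ell-1}(H_i,w_i).$$

Lemma 4.1 with $m=1$ bounds each ratio $U_{\ell-1}(H_i,w_i)/L_{\ell-1}(H_i,w_i)$ by $U^*_{\ell-1}/L^*_{\ell-1}$, which is at least $1$. Hence, by (1) and (4),

$$R_\ell^-\le R(H,v)\le R_\ell^+\le\rho_\ell R_\ell^-. \tag{6}$$

Take $H$ to be the component of $v$ in $G-\Lambda$. The activities that $\sigma$ and $\tau$ induce on $H$ agree within distance $\ell-2$ of $v$, so they give the same numbers $R_\ell^\pm$. Therefore $R_v^\sigma\le R_\ell^+\le\rho_\ell R_\ell^-\le\rho_\ell R_v^\tau$. If, say, $R_v^\sigma\ge R_v^\tau$, then

$$p_v^\sigma-p_v^\tau=\frac{R_v^\sigma-R_v^\tau}{(1+R_v^\sigma)(1+R_v^\tau)}\le\rho_\ell-1. \qquad\square$$

**Proof of Theorem 2.4:** Let $\ell$ be the distance from $v$ to the set on which $\sigma$ and $\tau$ differ. Fixing the root of the tree, or its neighbors, shows that $\delta(0)\ge1$ and $\delta(1)\ge\lambda/(1+\lambda)$. This settles both parts for $\ell\le1$. We may thus assume that $\ell\ge2$, and also that $v\notin\Lambda$, since otherwise $p_v^\sigma=p_v^\tau$.

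(i) The two odds at the root of the tree lie between $\lambda/(1+\lambda)^{b+1}$ and $\lambda$. So $p_\ell^-\ge\lambda/(\lambda+(1+\lambda)^{b+1})$ and $1-p_\ell^+\ge1/(1+\lambda)$, and

$$\rho_\ell-1=\frac{p_\ell^+-p_\ell^-}{p_\ell^-(1-p_\ell^+)}\le C\,\delta(\ell). \tag{7}$$

Now apply Theorem 2.3.

(ii) This part is not used elsewhere. With $H$ as above, $1-p_v^\sigma$ and $1-p_v^\tau$ lie in the same interval $[L_\ell(H,v),U_\ell(H,v)]$. The recursive calls that compute this interval form a rooted subtree of $\hat{\mathbb T}^b$ of depth at most $\ell-1$. Its nodes at levels up to $\ell-2$ carry activity $0$ or $\lambda$.

Fix as unoccupied those of these nodes that carry activity $0$, and also all vertices at levels up to $\ell-1$ outside the subtree. If level $\ell$ is in addition fixed to be all occupied or all unoccupied, then (1) on the tree reproduces (2). The root is therefore unoccupied with probabilities $L_\ell(H,v)$ and $U_\ell(H,v)$, in some order. The two configurations differ only at level $\ell$, so the interval has length at most $\delta(\ell)$. $\square$

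## 5 The threshold on the tree: proof of Proposition 2.5

We claim no novelty for this calculation. The derivative bound below is the symmetric case of an inequality of Chen and Jiang [1, Lemma 2.5], which they trace to [6].

The value of $\lambda_c$ comes from the inequality

$$(1-p)^b(b^2p-1)\le\frac{(b-1)^{b+1}}{b^b}=\frac1{\lambda_c}\qquad(0\le p\le1). \tag{8}$$

This is trivial if $b^2p\le1$. Otherwise it is the AM–GM inequality for $b$ copies of $b(1-p)$ and one copy of $b^2p-1$, whose mean is $b-1$. For $b\ge2$, equality holds only at $p=1/b$.

Let $g(s)=\ln f(e^s)$ for $s\le0$, so that $g'(s)=-b\,(1-f(e^s))$. Put $p=1-f(e^s)$ and $r=1-f(1-p)$. Then $r=(1-r)\lambda(1-p)^b$ and $r\le\lambda/(1+\lambda)$. For $\lambda\le\lambda_c$, inequality (8) gives

$$(g\circ g)'(s)=b^2pr=r+(1-r)\,\lambda(1-p)^b(b^2p-1)\ \le\ r+(1-r)\frac{\lambda}{\lambda_c}\ \le\ \gamma:=\frac{\lambda+\lambda/\lambda_c}{1+\lambda}.$$

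The increasing map $g\circ g$ sends $J_k=[\ln L_k^*,\ln U_k^*]$ onto $J_{k+2}$, and $\ln\rho_\ell=(b+1)|J_{\ell-1}|$ by (4).

If $\lambda<\lambda_c$, then $\gamma<1$, and the lengths $|J_k|$ shrink by a factor $\gamma$ every two steps. If $\lambda=\lambda_c$, then $(g\circ g)'<1$ except at one point at most, so $g\circ g$ strictly shortens every interval of positive length. It fixes both endpoints of $\bigcap_kJ_k$, which must therefore be a single point. $\square$

## 6 Algorithmic implications

We prove Theorem 2.7 by the usual self-reduction, as in [16]. Let $N=(1+\epsilon)n/\epsilon$. By iterating $f$, find the least $\ell\ge2$ with $\rho_\ell\le1+1/N$. Then

$$\rho_\ell^{\,n}\le e^{\epsilon/(1+\epsilon)}\le1+\epsilon,$$

and (7) shows that $\ell\le(\ln N)/\alpha+O(1)$. Computing one pair $R_\ell^\pm$ by (2), with deleted vertices marked in place, takes $O(b^\ell)=O(N^{(\ln b)/\alpha})$ operations. Each of the two algorithms computes $n$ such pairs, which gives the stated running time. For rational $\lambda$, every number produced by (2) is a fraction with $O(b^\ell)$ bits, so exact arithmetic has polynomial cost.

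To count, list the vertices as $v_1,\dots,v_n$ and let $G_j=G-\{v_1,\dots,v_{j-1}\}$. Then

$$Z(G)=\prod_{j=1}^n\frac{Z(G_j)}{Z(G_j-v_j)}=\prod_{j=1}^n\big(1+R(G_j,v_j)\big).$$

Replace each $R(G_j,v_j)$ by its lower bound $R_\ell^-$ to get $Z_1$, and by its upper bound $R_\ell^+$ to get $Z_2$. By (6), $Z_1\le Z(G)\le Z_2\le\rho_\ell^{\,n}Z_1\le(1+\epsilon)Z_1$.

To sample, decide the vertices in order. At step $j$, give activity zero in $G_j$ to the neighbors of the vertices already occupied, and occupy $v_j$ with odds $R_\ell^-$. These odds vanish when $v_j$ has activity zero, so the output is an independent set. By (6), each of the two outcomes at step $j$ has probability between $\rho_\ell^{-1}$ and $\rho_\ell$ times its true conditional probability. Multiplying over the $n$ steps, each independent set is output with between $(1+\epsilon)^{-1}\ge1-\epsilon$ and $1+\epsilon$ times its correct probability. $\square$

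## 7 Future research

Lemma 4.1 uses the fact that each neighbor contributes exactly the factor $q(H_i,w_i)$ to the odds. In other antiferromagnetic two-spin systems, the factor is a more general Möbius function of the neighbor's marginal. Potential functions handle these systems in the interior of the appropriate uniqueness regions [6, 10]. It would be interesting to know whether a family of inequalities like (5) gives an equally short, exact comparison with regular trees.

## References

[1] Z. Chen and T. Jiang, "Improved mixing of critical hardcore model," arXiv:2505.07515, version of August 2025.

[2] E. Davies and B. Tan, "Perfect marginal sampling throughout strict tree uniqueness," arXiv:2612.19537, 2026.

[3] M. Dyer and C. Greenhill, "On Markov chains for independent sets," *J. Algorithms* **35** (2000), pp. 17–49.

[4] Z. Ju, J. Liu and Y. Yin, "Fine-grained complexity across the computational phase transition," arXiv:2611.02702, 2026.

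[5] F. P. Kelly, "Stochastic models of computer communication systems," *J. Royal Statistical Society B* **47** (1985), pp. 379–395.

[6] L. Li, P. Lu and Y. Yin, "Correlation decay up to uniqueness in spin systems," *Proc. 24th ACM-SIAM Symp. on Discrete Algorithms*, 2013; arXiv:1111.7064.

[7] H. Peters and G. Regts, "On a conjecture of Sokal concerning roots of the independence polynomial," *Michigan Math. J.* **68** (2019), pp. 33–55.

[8] R. Restrepo, J. Shin, P. Tetali, E. Vigoda and L. Yang, "Improved mixing condition on the grid for counting and sampling independent sets," *Probability Theory and Related Fields* **156** (2013); arXiv:1105.0914.

[9] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.* **118** (2005), pp. 1151–1261.

[10] A. Sinclair, P. Srivastava and M. Thurley, "Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs," *J. Stat. Phys.* **155** (2014); arXiv:1107.2368.

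[11] A. Sly, "Computational transition at the uniqueness threshold," *Proc. 51st IEEE Symp. on Foundations of Computer Science*, 2010.

[12] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Annals of Probability* **42** (2014).

[13] A. D. Sokal, "A personal list of unsolved problems concerning lattice gases and antiferromagnetic Potts models," *Markov Process. Related Fields* **7** (2001), pp. 21–38.

[14] F. Spitzer, "Markov random fields on an infinite tree," *Annals of Probability* **3** (1975), pp. 387–398.

[15] E. Vigoda, "A note on the Glauber dynamics for sampling independent sets," *Electronic Journal of Combinatorics* **8**(1) (2001).

[16] D. Weitz, "Counting independent sets up to the tree threshold," *Proc. 38th ACM Symp. on Theory of Computing*, 2006. Statement numbers refer to the manuscript of March 16, 2006.
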